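\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Dbar}{\mathfrak D}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newtheorem{proposition}{Proposition}

\title{\bfseries A Short Proof of the Source Law\\
for Corpus-Sampling Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To compute the sampling variation of a smoothed count predictor, must one
first show that its random denominators are rarely small? The existing
proof of Krishna's source law does so. This law gives, to first order, the
expected disagreement between masked-text reconstructors fitted to two
independent corpora. We give a one-page proof, under the same hypotheses,
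that needs no such step. An exact identity removes the random denominator,
and the fact that each fitted row is a probability vector bounds the
linearization error for every corpus. The random number of sources is
handled by adding unused sources until their number is fixed. The argument
uses no Taylor expansion, concentration inequality, or martingale moment
inequality. With a few more lines, it also gives a finite-size error bound
whose constant depends on neither the vocabulary size nor the context
probabilities.
\end{abstract}

\section{Introduction and Related Work}
\label{sec:introduction}

Two corpora drawn from one population give different token counts, and
hence different predictions. How far apart are those predictions on
average? For a reconstructor built from smoothed token-pair counts,
\citet[Proposition~1]{krishna2026} answers this question with the
\emph{source law}. To first order, the mean squared disagreement is twice
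the expected number of sources times the mean squared influence of one
source.

A proof has two obstacles to overcome. Each conditional row is divided by
a random context count, which can be small. Also, sampling ends when a
chunk budget is spent, so the number of sources is random and depends on
the sources themselves. We replace both random quantities by deterministic
ones before estimating anything.

\paragraph{Contributions.}
\textbf{(1)} We prove the source law in full, including variable source
lengths and truncation of the last source (Proposition~\ref{prop:law}).
The proof rests on one algebraic identity and on the second and fourth
moments of a sum of $n$ independent vectors, which we compute directly.

\textbf{(2)} We show that the same argument bounds the error at every
corpus size, with no positivity assumption and a constant independent of
the vocabulary (Proposition~\ref{prop:uniform}). The lack of a uniform
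guarantee is among the limitations listed by
\citet[Section~6]{krishna2026}. The first contribution does not depend on
the second.

\paragraph{Related work.}
The only earlier proof we know is that of
\citet[Appendix~A]{krishna2026}. It converts disagreement to a variance
and finds the count covariance from a stopped martingale. It then uses
Hoeffding's inequality and a union bound to obtain an event on which all
denominators are large. The Taylor remainder is controlled by a Hessian
estimate and a martingale fourth-moment bound on that event, and by a
separate estimate off it. We keep that proof's centered counts, its
observation that truncation has a bounded effect, and its division into a
linear term and a remainder. The tail estimate, the two cases, the
derivatives, and the covariance matrix disappear, and the martingale
estimates give way to a calculation with independent terms.

The devices that permit this are classical. Exact identities for ratio
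estimators go back to \citet{hartley1954} and \citet{koop1972}, and
\citet{david1974} bound the error of the usual first-order approximations.
Closest to our treatment of the rows are \citet[Lemma~2]{doukhan2009} and
\citet[Theorem~2.1]{agapiou2017}. They bound the error of a weighted
average by using its boundedness in place of a lower bound on its
denominator. We borrow this idea and apply it to the error left after
linearization.

Viewing a stopped sum as the conditional mean of a longer sum is the
simplest case of optional sampling \citep{doob1953}, and the resulting
mean and variance formulas are Wald's identities \citep{wald1944}. The
fourth-moment expansion is the one in Cantelli's proof of the strong law.
\citet{glynn1990} study the bias of functions of means under a similar
budget constraint. None of these results is assumed below.

\section{Reconstructor}
\label{sec:task}

We use the model and notation of \citet{krishna2026}. Tokens lie in
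$\{1,\ldots,K\}$, and source $g$ consists of $T_g$ chunks of $L$ tokens.
For an offset $0<|\delta|\le R$, the count $S_{g,\delta}(b,a)$ records how
often token $a$ lies $\delta$ positions after token $b$ in a chunk of that
source. A corpus of size $n$ uses the first
\[
 \nu=\min\{k:T_1+\cdots+T_k\ge n\}
\]
sources and discards the surplus chunks of the last one. Its retained
counts are $N_{n,\delta}$. A plus sign denotes summation over the target
token, so $x_+=\sum_a x_a$ for $x\in\mathbb R^K$. We write $\|x\|$ for the
Euclidean norm.

\paragraph{Reconstruction from lag counts.}
Given a probability vector $p$ (the unigram) and $\alpha>0$, set
\begin{equation}
 \widehat P_\delta(a\mid b)
 =\frac{N_{n,\delta}(b,a)+\alpha p_a}{N_{n,\delta}(b,+)+\alpha}.
\label{eq:row}
\end{equation}
An evaluation input $Z$ is obtained from a chunk $X$ and a mask $M$ of
rate $q$, with hidden set $H$. For $i\in H$, let $\cA_i(M)$ be the set of
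offsets $\delta$ for which $i-\delta$ is a visible position. With fixed
real weights $w$, the prediction is
\begin{equation}
 \widehat f_i(Z)=p+\sum_{\delta\in\cA_i(M)}w_{\delta,\cA_i(M)}
 \{\widehat P_\delta(\cdot\mid X_{i-\delta})-p\}.
\label{eq:rule}
\end{equation}
A row $(\delta,b)$ is \emph{queried} if it appears in \eqref{eq:rule} with
positive probability.

\paragraph{Disagreement.}
For outputs $u_i\in\mathbb R^K$, put
\[
 \|u\|_M^2=\frac{1}{\max\{1,|H|\}}\sum_{i\in H}\|u_i\|^2,
 \qquad
 \rms{u}=\bigl(\E\|u\|_M^2\bigr)^{1/2},
\]
where the expectation covers both the sources and $(X,M)$. As an $L^2$
seminorm, $\rms{\cdot}$ obeys the triangle inequality. If $\widehat f$ and
$\widehat f'$ are fitted to independent corpora of size $n$, their
expected disagreement is $\Dbar_{n,q}=\rms{\widehat f-\widehat f'}^2$.

\section{Disagreement Law and Finite-Size Error}
\label{sec:theory}

\subsection{Source influence and the first-order law}

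Write $\tau=\E T_g$, $s_\delta=\E S_{g,\delta}$, $G_n=n/\tau$, and
$B_{\delta,n}=G_ns_\delta$. Substituting $B_{\delta,n}$ for $N_{n,\delta}$
in \eqref{eq:row} gives a deterministic table $P_{\delta,n}$. The centered
count of source $g$ is $A_{g,\delta}=S_{g,\delta}-(T_g/\tau)s_\delta$. Its
influences on a row and on the output are
\begin{align}
 \dot P_{g,\delta,n}(a\mid b)
 &=\frac{A_{g,\delta}(b,a)-P_{\delta,n}(a\mid b)A_{g,\delta}(b,+)}
        {B_{\delta,n}(b,+)+\alpha},
\label{eq:row-influence}\\
 h_{g,n}(i,Z)
 &=\sum_{\delta\in\cA_i(M)}w_{\delta,\cA_i(M)}
   \dot P_{g,\delta,n}(\cdot\mid X_{i-\delta}).
\label{eq:output-influence}
\end{align}
All three have mean zero over the draw of source $g$. The forecast of
disagreement is
\[
 F_n=2G_n\E_{X,M,g}\|h_{g,n}(Z)\|_M^2=2G_n\rms{h_{1,n}}^2.
\]

\begin{proposition}[Source law; \citealp{krishna2026}]
\label{prop:law}
Hold $K,L,R,q,\alpha,p$, and the weights fixed. Let the sources be iid
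with $1\le T_g\le T_{\max}<\infty$, and let $s_\delta(b,+)>0$ for each
queried row. If the two corpora and the evaluation input are mutually
independent, then $F_n=O(n^{-1})$ and
\begin{equation}
 \Dbar_{n,q}=F_n+O(n^{-3/2})\qquad\text{as }n\to\infty.
\label{eq:law}
\end{equation}
\end{proposition}

Appendix~\ref{app:proof} contains the whole proof. The original statement
has remainder $o(n^{-1})$; the rate in \eqref{eq:law} is also implicit in
the original proof.

\subsection{A bound at every corpus size}

The only denominators in our argument are the deterministic ones in
\eqref{eq:row-influence}. It is therefore natural to measure the error by
their reciprocals, averaged over the rows that are actually queried:
\[
 \varepsilon_n^2=\E_{X,M}\frac{1}{\max\{1,|H|\}}\sum_{i\in H}
 \Biggl(\sum_{\delta\in\cA_i(M)}
 \frac{|w_{\delta,\cA_i(M)}|}{B_{\delta,n}(X_{i-\delta},+)+\alpha}
 \Biggr)^{2}.
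\]

\begin{proposition}[Uniform error bound]
\label{prop:uniform}
In the setting of Proposition~\ref{prop:law}, drop the assumption
$s_\delta(b,+)>0$. There is a constant $C$, depending only on $L$,
$T_{\max}$, and $\alpha$, such that
\[
 \Bigl|\sqrt{\Dbar_{n,q}}-\sqrt{F_n}\Bigr|\le C\varepsilon_n
 \qquad\text{for every }n\ge1.
\]
\end{proposition}

Appendix~\ref{app:uniform} obtains this bound by following the constants
through the proof of Proposition~\ref{prop:law}. The vocabulary and the
source distribution may both change with $n$.

\section{Discussion and Limitations}
\label{sec:discussion}

A Taylor argument needs control of derivatives along the whole segment
from the population counts to the sampled counts, and that control weakens
where a row total is small. The fitted row itself, however, never leaves
the probability simplex. Using this fact directly makes the remainder
bound valid for every corpus, so there is no exceptional event to estimate.

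\paragraph{Further applications.}
The proof treats a row only as a bounded nonnegative vector supplied by
each source. It therefore applies unchanged to $n$-gram rows with the same
additive smoothing. It also allows any rule for choosing which chunks of
the last source to discard.

\paragraph{Limitations.}
Proposition~\ref{prop:uniform} bounds absolute error, and we have not
optimized its constant. It does not promise a small relative error when
many queries reach rows whose expected counts are comparable to $\alpha$.
Both propositions concern population quantities, so neither covers the
further error of estimating $F_n$ from a reference corpus.

\section*{AI Use Statement}
The text and proofs of this note were produced by Claude, an AI model made
by Anthropic.

\begin{thebibliography}{9}

\bibitem[Agapiou et~al.(2017)]{agapiou2017}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
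Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017. arXiv:1511.06196.

\bibitem[David and Sukhatme(1974)]{david1974}
I.~P. David and B.~V. Sukhatme.
On the bias and mean square error of the ratio estimator.
\emph{Journal of the American Statistical Association}, 69:464--466, 1974.

\bibitem[Doob(1953)]{doob1953}
J.~L. Doob. \emph{Stochastic Processes}. Wiley, 1953.

\bibitem[Doukhan and Lang(2009)]{doukhan2009}
P.~Doukhan and G.~Lang.
Evaluation for moments of a ratio with application to regression
estimation. \emph{Bernoulli}, 15(4):1259--1286, 2009. arXiv:0805.0228.

\bibitem[Glynn and Heidelberger(1990)]{glynn1990}
P.~W. Glynn and P.~Heidelberger.
Bias properties of budget constrained simulations.
\emph{Operations Research}, 38(5):801--814, 1990.

\bibitem[Hartley and Ross(1954)]{hartley1954}
H.~O. Hartley and A.~Ross. Unbiased ratio estimators.
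\emph{Nature}, 174:270--271, 1954.

\bibitem[Koop(1972)]{koop1972}
J.~C. Koop.
On the derivation of expected value and variance of ratios without the use
of infinite series expansions. \emph{Metrika}, 19:156--170, 1972.

\bibitem[Krishna(2026)]{krishna2026}
H.~Krishna.
Forecasting corpus-sampling disagreement in masked text reconstruction.
arXiv:2610.12987, 2026.

\bibitem[Wald(1944)]{wald1944}
A.~Wald. On cumulative sums of random variables.
\emph{Annals of Mathematical Statistics}, 15(3):283--296, 1944.

\end{thebibliography}

\clearpage
\appendix

\section{Proof and Exact Identities}
\label{app:proof}

We prove Proposition~\ref{prop:law}. Constants in $O(\cdot)$ are nonrandom
and do not depend on $n$ or $(X,M)$.

\paragraph{Used and unused sources.}
Since $T_g\ge1$, we have $\nu\le n$. Draw $n$ sources, whether or not the
corpus needs them all. Let $\xi_g$ be the value at source $g$ of a bounded
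vector-valued function with mean zero, and put
\[
 \sigma^2=\E\|\xi_1\|^2,\qquad
 V=\sum_{g\le\nu}\xi_g,\qquad W=\sum_{g\le n}\xi_g.
\]
Condition on $\nu$ and the first $\nu$ sources. The event $\{\nu=k\}$
involves only the first $k$ sources, so the unused ones are still iid with
their original law. Thus $W$ has conditional mean $V$, and $\|W-V\|^2$ has
conditional mean $(n-\nu)\sigma^2$. It follows that $\E V=\E W$ and
$n\sigma^2=\E\|V\|^2+(n-\E\nu)\sigma^2$. Together with Jensen's
inequality, this gives
\begin{equation}
 \E V=0,\qquad \E\|V\|^2=\sigma^2\,\E\nu,\qquad
 \E\|V\|^4\le\E\|W\|^4\le n\E\|\xi_1\|^4+3n^2\sigma^4.
\label{eq:moments}
\end{equation}
For the last step, expand $\|W\|^4$. A term in which some index occurs
exactly once has mean zero, and each of the $3n(n-1)$ terms with two
distinct pairs of indices has mean at most $\sigma^4$. The used sources
hold between $n$ and $n+T_{\max}$ chunks, so $\E V=0$ with
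$\xi_g=T_g-\tau$ yields
\begin{equation}
 0\le\E\nu-G_n\le T_{\max}.
\label{eq:number}
\end{equation}

\paragraph{Row identity.}
Fix a queried row, omit $\delta,b,n$ from the notation, and put
$\Delta=N-B$ and $\beta=B_++\alpha$. Fewer than $T_{\max}$ chunks are
discarded, so
\begin{equation}
 \Delta-\sum_{g\le\nu}A_g
 =\Bigl(N-\sum_{g\le\nu}S_g\Bigr)
  +\Bigl(\sum_{g\le\nu}T_g-n\Bigr)\frac{s}{\tau}=O(1).
\label{eq:boundary}
\end{equation}
Hence $\E\|\Delta\|^4=O(n^2)$, by \eqref{eq:moments} with $\xi_g=A_g$.
Subtracting $\beta P=B+\alpha p$ from
$(\beta+\Delta_+)\widehat P=N+\alpha p$ gives
\begin{equation}
 \widehat P-P=\frac{\Delta-\Delta_+\widehat P}{\beta}
 =\frac{\Delta-\Delta_+P}{\beta}-\frac{\Delta_+}{\beta}(\widehat P-P).
\label{eq:identity}
\end{equation}
Because $\widehat P$ is a probability vector, the first equality shows
that $\widehat P-P=O(\|\Delta\|/\beta)$ for every corpus. Use this in the
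last term of \eqref{eq:identity}, and use \eqref{eq:boundary} in the term
before it. By \eqref{eq:row-influence},
\begin{equation}
 \widehat P=P+\sum_{g\le\nu}\dot P_g+\rho,\qquad
 \rho=O\Bigl(\frac1\beta+\frac{\|\Delta\|^2}{\beta^2}\Bigr).
\label{eq:linear}
\end{equation}
Since $\beta\ge ns_+/\tau$ and $s_+>0$, we obtain $\E\|\rho\|^2=O(n^{-2})$
and $\dot P_g=O(n^{-1})$.

\paragraph{Output disagreement.}
Substituting \eqref{eq:linear} into \eqref{eq:rule} gives
$\widehat f=f_n+U+r$. Here $f_n$ does not depend on the corpus,
$U=\sum_{g\le\nu}h_{g,n}$, and $r$ is the weighted sum of the row
remainders $\rho$. There are finitely many rows and weights, so
$\rms{r}$ and $\rms{h_{1,n}}$ are $O(n^{-1})$. In particular,
$F_n=O(n^{-1})$.

Given $(X,M)$, the sums $U$ and $U'$ from the two corpora are independent.
The first two identities in \eqref{eq:moments}, with
$\xi_g=h_{g,n}(i,Z)$, therefore give
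$\rms{U-U'}^2=2\E\nu\,\rms{h_{1,n}}^2$. By the triangle inequality,
\begin{equation}
 \Bigl|\sqrt{\Dbar_{n,q}}-\sqrt{2\E\nu}\,\rms{h_{1,n}}\Bigr|\le2\rms{r}.
\label{eq:triangle}
\end{equation}
The subtracted term is $O(n^{-1/2})$, and its square is $F_n+O(n^{-2})$ by
\eqref{eq:number}. The right side is $O(n^{-1})$, so squaring gives
$\Dbar_{n,q}=F_n+O(n^{-3/2})$. \qed

\section{Sparse Rows and Growing Vocabularies}
\label{app:uniform}

We prove Proposition~\ref{prop:uniform}. Constants now depend only on $L$,
$T_{\max}$, and $\alpha$. The derivations of
\eqref{eq:moments}--\eqref{eq:identity} and \eqref{eq:triangle} did not
use positivity, so only $\rms{r}$ and $\rms{h_{1,n}}$ need new estimates.

\paragraph{Row estimates.}
To avoid dependence on $K$, use the norm
$\|x\|_*=\|x\|+|x_+|\le2\|x\|_1$. It satisfies $\|x-x_+Q\|\le\|x\|_*$ for
every probability vector $Q$. A chunk adds at most $L$ to a row total, so
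$S_{g,+}\le LT_g$ and $s_+\le L\tau$. Each of the two terms in the middle
of \eqref{eq:boundary} thus has $\ell_1$ norm at most $LT_{\max}$.
Consequently, \eqref{eq:identity} gives \eqref{eq:linear} with
$\|\Delta\|_*$ in place of $\|\Delta\|$ and with a constant of the required
kind.

Next, $\|A_g\|_1\le S_{g,+}+T_gs_+/\tau$ implies
\[
 \|A_g\|_1\le2LT_{\max},\qquad
 \E\|A_g\|_1\le2s_+\le2T_{\max}\beta/n.
\]
Hence $\dot P_g=O(\beta^{-1})$ and $n\E\|A_g\|_*^j=O(\beta)$ for $j=2,4$.
Apply \eqref{eq:moments} to $A_g$ and to $A_{g,+}$, and use
\eqref{eq:boundary}. Since $\beta\ge\alpha$,
\[
 \E\|\Delta\|_*^4=O(1+\beta+\beta^2)=O(\beta^2),
 \qquad\text{and so}\qquad \E\|\rho\|^2=O(\beta^{-2}).
\]

\paragraph{Averaging over queries.}
For fixed $(X,M)$ and $i$, sum these row estimates over offsets by the
triangle inequality in $L^2$. Squaring and averaging over $i$ and $(X,M)$
shows that $\rms{r}$ and $\rms{h_{1,n}}$ are $O(\varepsilon_n)$. Finally,
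$|\sqrt{\E\nu}-\sqrt{G_n}|\le\sqrt{T_{\max}}$ by \eqref{eq:number}, so
\eqref{eq:triangle} gives
\[
 \Bigl|\sqrt{\Dbar_{n,q}}-\sqrt{F_n}\Bigr|
 \le2\rms{r}+\sqrt{2T_{\max}}\,\rms{h_{1,n}}=O(\varepsilon_n),
\]
as claimed. \qed

\end{document}
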